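# Frontier estimation at a selected point in nonparametric regression with one-sided errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with one-sided errors of sharpness $\mathfrak a\in(0,2)$, the minimax rate for estimating a $\beta$-Hölder frontier at a prescribed point is $n^{-\beta/(\mathfrak a\beta+1)}$. We ask how much is gained if the point may be selected from the data. For reflected gamma errors and an equidistant or uniform random design, a power of $n$ is gained if and only if $\mathfrak a<1$. In that case let $k$ be the least integer exceeding $1/(1-\mathfrak a)$. For random design and $\beta\le1$, the optimal exponent is $\beta/(\mathfrak a\beta+1-1/k)$, which jumps at $\mathfrak a=1/2,2/3,3/4,\dots$. For random design and $\beta>1$, we find the optimal exponent when $\mathfrak a<5/6$ is not a jump point. The value $5/6$ is a true threshold: from there on, the formula can be beaten for every $\beta\ge2$. The optimal exponents that we identify are attained by one rule, which needs an upper bound on $\beta$ but not the error law. If $\mathfrak a$ is known, the rule provides a confidence interval whose coverage requires no smoothness at all.

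*AMS subject classifications:* 62G08, 62G32, 62G15.

*Keywords and phrases:* adaptive convergence rates, frontier estimation, minimax lower bound, non-regular regression, selection.

## 1. Introduction

Suppose that we observe

$$Y_j=f(x_j)+\varepsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$

with design points in $[0,1]$ and independent errors $\varepsilon_j\le0$. In efficiency analysis, which goes back to Farrell [3], $f$ is a production frontier and $|\varepsilon_j|$ is the inefficiency of the $j$th unit. The difficulty of the model is governed by the Hölder smoothness $\beta$ of $f$ and by the sharpness $\mathfrak a$, defined through $P(\varepsilon_j>-t)\asymp t^{\mathfrak a}$. For $\mathfrak a<2$ the benchmark rate is

$$r_n=n^{-\beta/(\mathfrak a\beta+1)}.\tag{1.2}$$

It appears in Härdle, Park and Tsybakov [5] for support estimation and in Hall and Van Keilegom [4] for twice differentiable regression functions. Jirak, Meister and Reiß [7] attain it without knowing $\mathfrak a$ or $\beta$, exactly in $L_q$-risk and with a logarithmic loss at a point. Their supplement [8, Theorems 8.1 and 8.2] proves the corresponding lower bounds under a $\chi^2$-condition on the error density. Uniform rates are given by Drees, Neumeyer and Selk [2].

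These lower bounds concern a point fixed in advance, or an average over all points. They leave open how well one can carry out another basic task of efficiency analysis, namely to exhibit a unit that is almost on the frontier. More generally, we allow the statistician to report a point $\hat x$ together with a value $\hat y$, and we measure the loss by $|\hat y-f(\hat x)|$. Selecting the unit $j$ corresponds to $(\hat x,\hat y)=(x_j,Y_j)$.

We determine how far (1.2) can be improved in this way. Rates are understood in probability and up to factors $n^{o(1)}$. The upper bounds hold for unknown error laws with a density bounded by a multiple of $|y|^{\mathfrak a-1}$, and the lower bounds hold for known reflected gamma errors. For $1\le\mathfrak a<2$, selection gains at most a power of $\log n$. For $\mathfrak a<1$ put

$$k=\Big\lfloor\frac1{1-\mathfrak a}\Big\rfloor+1 .$$

Under a uniform random design we obtain the rates

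$$n^{-\frac{\beta}{\mathfrak a\beta+1-1/k}}\quad(\beta\le1),\qquad\qquad n^{-\frac{\beta+1/(k\mathfrak a+k-1)}{\mathfrak a\beta+1}}\quad(\beta>1).\tag{1.3}$$

For a Lipschitz frontier and $\mathfrak a=1/4$, for instance, $n^{-4/5}$ improves to $n^{-4/3}$.

Call $\mathfrak a$ *critical* if $1/(1-\mathfrak a)$ is an integer. The first rate in (1.3) is optimal for all $\mathfrak a<1$, so the minimax exponent is discontinuous at every critical value. The second rate is optimal for noncritical $\mathfrak a<5/6$, and it is not optimal if $\mathfrak a\ge5/6$ and $\beta\ge2$. For the equidistant design, the first exponent is capped at $\beta$, and the statements on the second need $\mathfrak a\beta(1+2\mathfrak a)\ge1$. The cases in which we have only bounds on the exponent are listed at the end of Section 4.

The gain comes from the pole of the error density. Its $k$th power is not integrable, and therefore the tightest groups of $k$ observations lie next to the frontier. This is related to the $\chi^2$-condition (8.1) of [8], which fails for gamma errors with $\mathfrak a\le1/2$ because already the square of the density is not integrable. A sufficiently tight group certifies its own proximity to the frontier, whatever $f$ is. For known $\mathfrak a$ we thus obtain confidence intervals that are valid for all $f$ and whose length adapts to $\beta$. This contrasts with the impossibility results for a fixed point in regular models, see Low [10].

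Locating a peak by short spacings is an old idea, see Venter [14]. Minimal interpoint distances are studied by Silverman and Brown [13] and, including densities that are not square integrable, by Kanagawa, Mochizuki and Tanaka [9]. The parametric theory of densities with poles is developed in Ibragimov and Has'minskii [6]. We are not aware of earlier minimax results for a selected point in model (1.1). Our lower bounds use the familiar fact that posterior probabilities are unaffected by data-based selection, see Dawid [1]. For $\beta>1$ they also use weighted Fekete sets, see Saff and Totik [12].

Section 2 describes the procedure. Upper and lower bounds are stated in Sections 3 and 4 and proved in Sections 5 and 6. Auxiliary lemmas are collected in Section 7.

## 2. Methodology

Throughout, the design is either *equidistant*, $x_j=j/n$, or *random*, that is, i.i.d. uniform on $[0,1]$ and independent of the errors. The class $\mathcal H(\beta,L)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last one being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We write

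$$\mathfrak h=\frac1{\mathfrak a\beta+1},\qquad h_n=n^{-\mathfrak h},\qquad\gamma=\min\{\beta,1\},$$

so that $r_n=h_n^\beta$ and $nh_nr_n^{\mathfrak a}=1$.

To interpolate between a fixed and a free point, we prescribe an interval $J_n\subseteq[0,1]$ of length $n^{-\mathfrak l}$, where $0\le\mathfrak l<\mathfrak h$. A *rule* is a pair of statistics $(\hat x,\hat y)$ with $\hat x\in J_n$. It *attains the gain* $\mathfrak g$ if

$$\sup_{f\in\mathcal H(\beta,L)}P_f\big(|\hat y-f(\hat x)|>r_nn^{-\mathfrak g}\big)\to0 .$$

For $\mathfrak a<1$ and $k$ as above, we set

$$\lambda=1-\mathfrak a-\frac1k>0,\qquad \mathfrak p=k\mathfrak a+\lambda,\qquad\kappa=k\mathfrak a+\frac{k-1}{\gamma}.\tag{2.1}$$

**Base estimators.** These use only the observations with odd index. Fix a degree $\beta^*\in\mathbb N$ and put $\tilde f_0=0$. For $1\le\nu\le\log_2n$, define $\tilde f_\nu$ on each dyadic interval of length $2^{-\nu}$ as a polynomial of degree at most $\beta^*$ with the smallest integral among those lying above the odd-indexed observations in that interval. Ties are broken by the $L_2$-norm, and we take zero if there is no minimiser. This is a blockwise version of the estimators in [2, 7].

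**Selection.** Let $m_n=\lceil\log^2n\rceil$. A *candidate* is a triple $(S,\nu,D)$, where $S$ is a set of $k$ even indices with design points in $J_n$, $D\in\{1,2^{-1},\dots,2^{-m_n}\}$, and the residuals $Y_j-\tilde f_\nu(x_j)$, $j\in S$, have range at most $D$. Let $x_S$ be the smallest design point of $S$, and let $w_S$ be the larger of $2^{-m_n}$ and the range of its design points. Put

$$N(S)=\big(1+n(x_S-\inf J_n)\big)(nw_S)^{k-1},\qquad U(S,D)=\big((\log n)^7N(S)D^{\mathfrak p}\big)^{1/\lambda}.\tag{2.2}$$

We choose a candidate $(\hat S,\hat\nu,\hat D)$ minimising $N(S)D^{\mathfrak p}$ and report

$$(\hat x,\hat y)=(x_{\hat\jmath},Y_{\hat\jmath}),\qquad\hat\jmath=\min\hat S,\qquad\hat U=U(\hat S,\hat D).\tag{2.3}$$

If there is no candidate, we report an arbitrary pair and put $\hat U=\infty$, with the real line as confidence interval.

**Unknown sharpness.** A crude estimate is sufficient. Take the $m=\lceil\exp\sqrt{\log n}\,\rceil$ leftmost design points, and let $G$ be the gap between the two largest responses among them. We replace $\mathfrak a$ in $k$ and $\mathfrak p$ by

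$$\hat{\mathfrak a}=\frac{\log m}{\log(1/G)}+\frac1{\sqrt{\log m}},\tag{2.4}$$

or by $1/2$ if this number is not in $(0,1)$.

## 3. Asymptotic upper bounds

The errors need not be identically distributed. All statements in this section are uniform over the error laws that satisfy the following conditions with given constants $c_0,C_0>0$.

**Assumption 3.1.** Let $0<\mathfrak a<1$.

(i) The $\varepsilon_j$ are independent and have densities on $(-\infty,0)$ bounded by $C_0|y|^{\mathfrak a-1}$.

(ii) $P(\varepsilon_j>-t)\ge c_0t^{\mathfrak a}$ for $0<t\le1$.

The first result makes no use of smoothness.

**Theorem 3.1.** *Grant Assumption 3.1(i). There is a constant $C=C(\mathfrak a,C_0)$ such that, for all $n\ge2$ and every measurable $f$,*

$$P_f\Big(\max_{j\in S}|\varepsilon_j|\le U(S,D)\ \text{ for all candidates }(S,\nu,D)\Big)\ge1-\frac C{\log n}.$$

*In particular, for the rule (2.3) with the true $\mathfrak a$, the interval $[\hat y,\hat y+\hat U]$ covers $f(\hat x)$ with at least this probability.*

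Smoothness only serves to guarantee that a good candidate exists. Define

$$\mathfrak g^*=\begin{cases}(\mathfrak h-\mathfrak l)/\kappa&\text{for the random design,}\\ \min\{(\mathfrak h-\mathfrak l)/\kappa,\ \gamma(1-\mathfrak h)\}&\text{for the equidistant design.}\end{cases}\tag{3.1}$$

This number is always positive. For the random design and $\mathfrak l=0$, the rate $r_nn^{-\mathfrak g^*}$ is (1.3).

**Theorem 3.2.** *Grant Assumption 3.1 and let $0<\beta\le\beta^*+1$. The rule (2.3), with either $\mathfrak a$ or $\hat{\mathfrak a}$, attains every gain $\mathfrak g<\mathfrak g^*$. If the true $\mathfrak a$ is used, then also*

$$\sup_{f\in\mathcal H(\beta,L)}P_f\big(\hat U>r_nn^{-\mathfrak g}\big)\to0 .$$

Hence the fixed-point rate can be beaten as soon as the point may move by a power of $n$ more than one bandwidth.

When $k$ is large and $f$ is smooth, a further improvement is possible. Two additional observations, one on each side of a group, restrict the slope of the frontier, because the frontier has to pass above both. The group may then be wider.

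**Theorem 3.3.** *Grant Assumption 3.1 with $\mathfrak a\ge5/6$, and let $\beta\ge2$. Put*

$$\kappa'=\kappa-\frac{(k-3-4\mathfrak a)\lambda}{4\mathfrak a+2\lambda}<\kappa .$$

*Every gain $\mathfrak g<(\mathfrak h-\mathfrak l)/\kappa'$ is attained by a rule depending on $\mathfrak a$, $\beta$ and $\mathfrak g$.*

## 4. Asymptotic lower bounds

In this section the $-\varepsilon_j$ are i.i.d. with the gamma density $t^{\mathfrak a-1}e^{-t}/\Gamma(\mathfrak a)$, and $\mathfrak a,\beta,L$ are known. For $\mathfrak a<1$ this law satisfies Assumption 3.1. Both designs are allowed. We study

$$\mathcal R_n(t)=\inf_{(\hat x,\hat y)}\ \sup_{f\in\mathcal H(\beta,L)}P_f\big(|\hat y-f(\hat x)|>t\big),$$

where the infimum runs over all rules, not only over those that report an observation.

**Theorem 4.1.** *If $1\le\mathfrak a<2$ and $\beta>0$, then $\mathcal R_n(r_n/\log^3n)\to1$.*

**Theorem 4.2.** *Let $\mathfrak a<1$, $\beta\le1$ and $\mathfrak g>\mathfrak g^*$. Then $\liminf_n\mathcal R_n(r_nn^{-\mathfrak g})>0$. If $\mathfrak a$ is not critical, then $\mathcal R_n(r_nn^{-\mathfrak g})\to1$.*

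For $\beta>1$, a rule might also exploit observations that line up along a curve, possibly on several scales. The next result covers all such rules.

**Theorem 4.3.** *Let $\mathfrak a<1$ and $\beta>1$. Put*

$$\underline\kappa=\underline k(1+\mathfrak a)-1,\qquad\underline k=\begin{cases}\lceil1/(1-\mathfrak a)\rceil,&\mathfrak a\le5/6,\\ 1/(1-\mathfrak a),&\mathfrak a>5/6.\end{cases}$$

*Then $\mathcal R_n(r_nn^{-\mathfrak g})\to1$ for every $\mathfrak g>(\mathfrak h-\mathfrak l)/\underline\kappa$.*

For noncritical $\mathfrak a<5/6$ we have $\underline k=k$. Moreover, $1-\mathfrak h=\mathfrak a\beta\mathfrak h$ and $\kappa\ge1+2\mathfrak a$, so the second term of the minimum in (3.1) is inactive if $\beta>1$ and $\mathfrak a\beta(1+2\mathfrak a)\ge1$. Combining the upper and lower bounds gives the following result.

**Corollary 4.1.** *For reflected gamma errors with $\mathfrak a<1$, the supremum of the attainable gains equals $\mathfrak g^*$ in each of the following cases:*

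(a) *$\beta\le1$;*

(b) *$\beta>1$, $\mathfrak a<5/6$ is not critical, and either the design is random or $\mathfrak a\beta(1+2\mathfrak a)\ge1$.*

*It is strictly larger than $\mathfrak g^*$ if $\beta\ge2$ and $\mathfrak a\ge5/6$.*

**Remark 1.** For $\beta>1$ we do not determine the exact exponent in three situations: critical $\mathfrak a$, $\mathfrak a\ge5/6$, and the equidistant design when the second term in (3.1) is the smaller one. Outside the third situation, the bounds of Theorems 3.2 and 4.3 differ only by the rounding of $1/(1-\mathfrak a)$.

## 5. Proofs of the upper bounds

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $f$. "With high probability" means with probability tending to one, uniformly in $f$.

**Proof of Theorem 3.1.** Condition on the design and on the odd-indexed observations. The residuals of the even-indexed observations are then deterministic shifts of independent errors. Since

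$$U(S,D)=D\big((\log n)^7N(S)D^{k\mathfrak a}\big)^{1/\lambda},$$

Lemma 7.1 shows that a given triple is a candidate and violates the asserted bound with probability at most $C/((\log n)^7N(S))$.

For the random design, integration over the leftmost point and the range of $S$ gives

$$\mathbb E\sum_S\frac1{N(S)}\le\int_0^1\frac{n\,dx}{1+nx}\int_0^1\frac{(k-1)w^{k-2}}{(w\vee2^{-m_n})^{k-1}}\,dw\le C\log^3n .$$

For the equidistant design, at most $r^{k-2}$ sets have a given leftmost point and range $r/n$, so the sum is at most $C\log^2n$. There are at most $C\log^3n$ pairs $(\nu,D)$, and a union bound completes the proof. □

**Proof of Theorem 3.2.** Choose $\mathfrak g'$ with $\max\{\mathfrak g,0\}<\mathfrak g'<\mathfrak g^*$ and put $\rho=n^{-\mathfrak g'}$. Let $w$ be a power of two with $w\asymp h_n\rho^{1/\gamma}$. For large $n$, the interval $J_n$ has an initial segment of length $\ell=h_n\rho^{-\kappa}\log n$. Call the dyadic intervals of length $w$ inside this segment *windows*. Their number is of order

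$$\ell/w\asymp\rho^{-k(\mathfrak a+1/\gamma)}\log n .$$

With high probability, there is a $\nu$ such that $f-\tilde f_\nu$ oscillates by at most $n^{o(1)}r_n\rho$ on every window. For $\beta\le1$ take $\nu=0$, and for $\beta>1$ use Lemma 7.2.

Mark each even index with $|\varepsilon_j|\le r_n\rho$. By independent thinning we may assume that every mark has probability exactly $c_0(r_n\rho)^{\mathfrak a}$. The number of marks in a window is binomial with mean of order $\rho^{\mathfrak a+1/\gamma}$ and a diverging number of trials. For the equidistant design this uses $nw\to\infty$, which follows from $\mathfrak g'<\gamma(1-\mathfrak h)$. A window therefore contains at least $k$ marks with probability at least $c\rho^{k(\mathfrak a+1/\gamma)}$.

The counts are independent for the equidistant design. For the random design they are multinomial, and then the probability that all of them are below $k$ is at most the product of the marginal probabilities (Mallows [11]). In both cases, some window contains $k$ marks with probability at least $1-n^{-c}$.

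These marks yield a candidate $(S_*,\nu,D_*)$ with $D_*\le n^{o(1)}r_n\rho$ and

$$N(S_*)D_*^{k\mathfrak a}\le n^{o(1)}\,\frac{\ell}{w}\,\big(nw(r_n\rho)^{\mathfrak a}\big)^k=n^{o(1)}.$$

Thus $\hat U\le U(S_*,D_*)\le n^{o(1)}r_n\rho$. Together with Theorem 3.1, this proves the claims for known $\mathfrak a$.

We turn to (2.4). Let $T_1\le T_2$ be the two smallest values of $m^{1/\mathfrak a}|\varepsilon_j|$ among the $m$ observations used. Assumption 3.1(ii) gives $T_2=O_P(1)$. By Assumption 3.1(i) and union bounds, for $0<t<K$ and $s>0$,

$$P(T_1<t)\le Ct^{\mathfrak a},\qquad P(t\le T_1\le K,\ T_2-T_1\le s)\le CK^{\mathfrak a}t^{\mathfrak a-1}s .$$

Hence $\log(T_2-T_1)=O_P(1)$. The oscillation of $f$ over these design points is $O_P((m/n)^\gamma)=o_P(m^{-1/\mathfrak a})$, so that $\log(1/G)=\mathfrak a^{-1}\log m+O_P(1)$. With high probability we therefore have $0<\hat{\mathfrak a}-\mathfrak a\le2/\sqrt{\log m}$.

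Since $k$ is a right-continuous step function of $\mathfrak a$, it is then estimated correctly, and $0\le\hat{\mathfrak p}-\mathfrak p=o(1)$. The selected candidate satisfies

$$N(\hat S)\hat D^{\mathfrak p}\le N(S_*)D_*^{\mathfrak p}\,\hat D^{-(\hat{\mathfrak p}-\mathfrak p)}.$$

If $\hat D\ge n^{-K}$ for a fixed $K$, this gives $U(\hat S,\hat D)\le n^{o(1)}r_n\rho$, where $U$ is computed with the true $\mathfrak a$. If $\hat D<n^{-K}$ and $K$ is large enough, the same bound follows from $N(\hat S)\le2n^k$. Theorem 3.1 holds for all candidates simultaneously, so the proof is complete. □

**Proof of Theorem 3.3.** Here $k\ge7$, so $k-3-4\mathfrak a>0$. Also $\mathfrak h<1/2$. Fix $0<\sigma<\lambda/(4\mathfrak a+2\lambda)$ and a small $\zeta>0$, and define $\kappa_\sigma$, $\rho$, $s$ and $w$ by

$$\kappa_\sigma=k\mathfrak a+(k-1)(1-\sigma)+(2+4\mathfrak a)\sigma,\qquad n^{\mathfrak h-\mathfrak l}\rho^{\kappa_\sigma}=n^\zeta,\qquad s=\rho^\sigma,\qquad w=\rho/s .$$

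Then $w=o(s)$ and $\rho\ge n^{-\mathfrak h}$.

Take $\beta^*=\lceil\beta\rceil$, and let $\nu,h,\delta$ be as in Lemma 7.2. We use the coordinates

$$\xi_j=x_j/h,\qquad u_j=|\varepsilon_j|/\delta,\qquad Z_j=\big(Y_j-\tilde f_\nu(x_j)\big)/\delta=g(\xi_j)-u_j .$$

With high probability, $|g|\le1$ and $g'$ is $1$-Lipschitz between consecutive integers.

Inside these unit intervals and inside $J_n/h$, place disjoint blocks of length $5s$, whose number is of order $n^{\mathfrak h-\mathfrak l}/s$. Split every block into five equal parts, and place $\lfloor s/w\rfloor$ disjoint windows of length $w$ in the middle part. Since $nhw\ge n^{1-2\mathfrak h}/2$, with high probability the number of even-indexed design points in every part and every window is of order $nh$ times its length. We condition on the design and on the odd-indexed observations, assuming these events.

A *pattern* consists of $k$ even indices $S$ in one window and even indices $j_-,j_+$ in the two outermost parts of the same block, subject to three conditions. Let $\ell_Z$ be the line through the two points $(\xi_{j_\pm},Z_{j_\pm})$. We require that $Z_{j_\pm}\ge-2$, that the numbers $Z_j-\ell_Z(\xi_j)$, $j\in S$, have range at most $7\rho$, and that none of these numbers exceeds $5s^2$. The rule reports an observation from the set $S$ of any pattern.

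Let $\ell_g$ and $\ell_u$ be the lines that interpolate $g$ and $u_{j_\pm}$ at $\xi_{j_\pm}$. Then

$$Z_j-\ell_Z(\xi_j)=(g-\ell_g)(\xi_j)+\ell_u(\xi_j)-u_j,\qquad|g-\ell_g|\le4s^2,\qquad|(g-\ell_g)'|\le5s,\tag{5.1}$$

where the two bounds hold between $\xi_{j_-}$ and $\xi_{j_+}$.

By (5.1), we obtain a pattern whenever $u_{j_\pm}\le s^2$ and $\max_Su_j\le\rho$. A given block contains such indices with probability at least

$$n^{o(1)}(s^{1+2\mathfrak a})^2\,\frac sw\,(w\rho^{\mathfrak a})^k=n^{o(1)}s\rho^{\kappa_\sigma}.$$

The blocks are independent and these probabilities sum to $n^{\zeta+o(1)}$, so a pattern exists with high probability.

Conversely, every pattern has $u_{j_\pm}\le3$. The interpolation weights in $\ell_u(\xi_j)$ are at least $1/5$ and $u_{j_\pm}\ge0$, so (5.1) also yields

$$u_{j_\pm}\le5(9s^2+u_j),\qquad j\in S.\tag{5.2}$$

Condition on the two outer errors and apply Lemma 7.1 to $S$. The expected number of patterns with $u_{j_\pm}\le v$ and $\max_Su_j>t$ is at most

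$$n^{\mathfrak h-\mathfrak l+o(1)}\,(sv^{\mathfrak a})^2\,w^{k-1}\rho^{k\mathfrak a}(\rho/t)^\lambda=n^{\zeta+o(1)}(v/s^2)^{2\mathfrak a}(\rho/t)^\lambda .$$

For $(v,t)=(3,s^2)$ this equals $n^{\zeta+o(1)}\rho^{\lambda-\sigma(4\mathfrak a+2\lambda)}$, which tends to zero if $\zeta$ is small. So with high probability all patterns have $\max_Su_j\le s^2$, and hence $u_{j_\pm}\le50s^2$ by (5.2). For $(v,t)=(50s^2,\rho n^{2\zeta/\lambda})$ the expected number is $n^{-\zeta+o(1)}$.

The loss is thus at most $\delta\rho n^{2\zeta/\lambda}$ with high probability. It remains to choose $\sigma$ close to $\lambda/(4\mathfrak a+2\lambda)$, so that $\kappa_\sigma$ is close to $\kappa'$, and then $\zeta$ small. □

## 6. Proofs of the lower bounds

All three proofs bound the Bayes probability of success under the following prior.

**The prior.** Fix $\psi\in C^\infty(\mathbb R)$ with $0\le\psi\le1$, $\psi=1$ on $[-1/2,1/2]$ and $\{\psi>0\}=(-1,1)$. Let $\mathcal P$ be the space of polynomials of degree at most $M$. We identify them with their coefficient vectors and use the $\ell^1$-norm $\|\cdot\|$, which dominates the supremum norm on $[-1,1]$. For an exponent $\mathfrak s\ge\mathfrak h$ put

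$$h=n^{-\mathfrak s},\qquad\delta=c_1h^\beta,\qquad R=\log^2n,\qquad f(x)=\delta\sum_b(\psi q_b)(x/h-b).$$

The sum runs over the $O(n^{\mathfrak s-\mathfrak l})$ integers $b$, called *cells*, for which $[(b-\frac12)h,(b+\frac12)h)$ meets $J_n$. The $q_b\in\mathcal P$ are independent with density proportional to $e^{-R\|q\|}\mathbf 1(\|q\|\le1)$.

For sufficiently small $c_1=c_1(M,\beta,L)\le1$, every such $f$ lies in $\mathcal H(\beta,L)$. Since $P(\|q_b\|>1/2)\le4^{M+1}e^{-R/4}$, with high probability $\|q_b\|\le1/2$ for all $b$.

Fix a cell $b$, and let $\mathcal G_b$ be generated by the data and all $q_{b'}$ with $b'\ne b$. Write $\xi_j=x_j/h-b$. For the indices with $|\xi_j|<1$, put

$$\delta_j=\delta\psi(\xi_j),\qquad z_j=q_b(\xi_j)+\varepsilon_j/\delta_j,\qquad u_j(q)=q(\xi_j)-z_j .$$

The $z_j$ are $\mathcal G_b$-measurable, and $u_j(q_b)=|\varepsilon_j|/\delta_j$. Given $\mathcal G_b$, the density of $q_b$ is

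$$\pi_b(q)\propto e^{-R\|q\|}\prod_ju_j(q)^{\mathfrak a-1}e^{-\delta_ju_j(q)}\quad\text{on }\{\|q\|\le1,\ u_j(q)>0\text{ for all }j\}.\tag{6.1}$$

Given a rule, let $\hat b$ be the cell with $\hat x/h-\hat b\in[-1/2,1/2)$. For any events $E_b$,

$$P(E_{\hat b})=\sum_b\mathbb E\big[\mathbf 1(\hat b=b)\,P(E_b\mid\mathcal G_b)\big].\tag{6.2}$$

A uniform bound on the conditional probabilities thus carries over to the selected cell without a union bound.

We write $\varphi_b$ for the conditional density of the constant coefficient $q_b(0)$, given $\mathcal G_b$ and the other coefficients of $q_b$. Under this conditioning and on $\{\hat b=b\}$, the event $|\hat y-f(\hat x)|\le\delta\rho$ confines $q_b(0)$ to a fixed interval of length $2\rho$.

**Proof of Theorem 4.1.** Take $M=0$ and $\mathfrak s=\mathfrak h$, and put

$$\Xi_b=\sum_j\big[(\mathfrak a-1)\log(1+\delta_j/|\varepsilon_j|)-\delta_j\big].$$

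Let $p$ be the gamma density. For $0<\vartheta\le1$ we have $|p(t-\vartheta)/p(t)-1|\le C\min\{1,\vartheta+\vartheta/t\}$. Squaring and integrating against $p$ gives the $\chi^2$-bound used in [7, 8],

$$\int_0^\infty\frac{p(t)^2}{p(t+\vartheta)}\,dt\le1+C\vartheta^{\mathfrak a}.$$

Hence $\mathbb Ee^{-\Xi_b}\le\exp(Cnh\delta^{\mathfrak a})\le C$. By Markov's inequality, with high probability $\Xi_b\ge-R$ for all $b$.

Suppose that $\Xi_b\ge-R$ and $\|q_b\|\le1/2$. The log-likelihood is concave in $q(0)$, and $\Xi_b$ is its increment under a unit increase. So for $0\le t\le1/R$,

$$\log\varphi_b(q_b(0)+t)-\log\varphi_b(q_b(0))\ge-Rt+t\,\Xi_b\ge-2 .$$

As $\varphi_b$ is a probability density, $\varphi_b(q_b(0))\le e^2R$. By (6.2), the loss is at most $\delta\rho$ with probability at most $2e^2R\rho+o(1)$. Take $\rho=1/(c_1\log^3n)$. □

**Reduction for $\mathfrak a<1$.** From now on $\mathfrak s>\mathfrak h$. Call the cell $b$ *regular* if

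$$\sum_{j:|\xi_j|<1}\Big(\delta+\frac2{\max\{2,-z_j\}}\Big)\le M .$$

This event belongs to $\mathcal G_b$. The $j$th term is bounded by $X_j=(\delta+\min\{1,3\delta/|\varepsilon_j|\})\mathbf 1(|\xi_j|<1)$. The $X_j\in[0,2]$ are independent, and their sum has mean $\mu\le C(nh+1)h^{\mathfrak a\beta}\le Cn^{-c}$. Chernoff's bound gives $P(\sum X_j\ge M)\le(e\mu/M)^{M/2}$. We fix $M$ so large that all cells are regular with high probability. Then

$$\Omega_n=\Big\{\text{all cells are regular},\ \max_b\|q_b\|\le\tfrac12,\ \min_j|\varepsilon_j|\ge n^{-2/\mathfrak a}\Big\}$$

has probability tending to one.

In a regular cell, the set $I_b=\{j:z_j\ge-2\}$ has at most $M$ elements, and $u_i(q)\le3$ for $i\in I_b$. For $j\notin I_b$ we have $u_j(q)\ge-z_j/2$. For large $n$, (6.1) therefore takes the form

$$\pi_b(q)=e^{\omega(q)}\prod_{i\in I_b}u_i(q)^{\mathfrak a-1},\qquad|\omega(q)-\omega(q')|\le2R\|q-q'\|.\tag{6.3}$$

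Put $\underline u_b=\min_{i\in I_b}u_i(q_b)$, with $\min\emptyset=\infty$. On $\Omega_n$ we have $\underline u_b\ge n^{-2/\mathfrak a}$.

Let $\tau\le1/R$ and $\zeta>0$. Around any value of $q_b(0)$ for which $\underline u_b\ge\tau$ and $\|q_b\|\le1/2$, the density $\varphi_b$ varies by at most a constant factor within distance $\tau/2$, by (6.3). An interval of length $2\tau n^{-\zeta}$ that contains such a value thus has conditional probability at most $Cn^{-\zeta}$. By (6.2), uniformly over all rules,

$$P\big(|\hat y-f(\hat x)|\le\delta\tau n^{-\zeta}\big)\le P\big(\Omega_n\cap\{\underline u_{\hat b}<\tau\}\big)+o(1).\tag{6.4}$$

**Proof of Theorem 4.2.** Choose $\mathfrak g'\in(\mathfrak g^*,\mathfrak g)$ and $0<\zeta<\min\{1,(\mathfrak g-\mathfrak g')/2\}$. Put $\mathfrak s=\mathfrak h+\mathfrak g'/\beta$ and $\tau=n^{-\zeta}$, so that $\delta\tau n^{-\zeta}\ge r_nn^{-\mathfrak g}$ for large $n$.

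With high probability, $|I_b|\le k-1$ for all $b$. Indeed, if the design is equidistant and $\mathfrak s>1$, every cell contains at most one design point. Otherwise $\mathfrak g'>(\mathfrak h-\mathfrak l)/\kappa$. Since $i\in I_b$ implies $|\varepsilon_i|\le3\delta$, the exceptional probability is at most

$$Cn^{\mathfrak s-\mathfrak l}(nh\delta^{\mathfrak a})^k\le Cn^{\mathfrak h-\mathfrak l-\kappa\mathfrak g'}\to0 .$$

Consider a regular cell with $1\le|I_b|\le k-1$, and fix the nonconstant coefficients. Then $u=\underline u_b$ is a translate of $q_b(0)$. With $\chi=(k-1)(1-\mathfrak a)\le1$, the function $u^\chi\prod_{i\in I_b}u_i^{\mathfrak a-1}$ is nondecreasing in $u$.

If some value $0<u<\tau$ corresponds to $\|q\|\le1/2$, then the whole range $0<u\le1/R$ lies in the support of (6.3), and $\omega$ varies by at most $2$ on it. Comparing the ranges $[n^{-2/\mathfrak a},\tau)$ and $[\tau,1/R]$, we see that the event $\{n^{-2/\mathfrak a}\le\underline u_b<\tau,\ \|q_b\|\le1/2\}$ has conditional probability at most $Q_n/(1+Q_n)$, where

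$$Q_n=e^2\int_{n^{-2/\mathfrak a}}^{\tau}u^{-\chi}\,du\Big/\int_\tau^{1/R}u^{-\chi}\,du .$$

If $\mathfrak a$ is not critical, then $\chi<1$ and $Q_n\to0$. If it is critical, then $\chi=1$ and $Q_n$ is bounded. The claims follow from (6.2) and (6.4). □

**Proof of Theorem 4.3.** Take $\mathfrak s=\mathfrak h+\zeta<1$ and $\Lambda=\mathfrak s-\mathfrak l+\zeta$. For distinct points $\xi_i\in[-1,1]$ and numbers $u_i>0$, $i\in I$, define

$$\Delta_A=\prod_{\{i,l\}\subseteq A}|\xi_i-\xi_l|,\qquad\mathcal V(u)=\min_{A\subseteq I}\frac{\prod_{i\in A}u_i}{\Delta_A},\qquad\Phi(u)=\mathcal V(u)\prod_{i\in I}u_i^{\mathfrak a-1},\tag{6.5}$$

where the first product runs over pairs of distinct indices. By Lemma 7.3, $\mathcal V(u)$ is comparable to the volume of

$$\mathcal K(u)=\{p\in\mathcal P:\|p\|\le1,\ |p(\xi_i)|\le u_i\text{ for }i\in I\}.$$

We show that, with high probability, $I=I_{\hat b}$ is empty or the numbers $u_i=u_i(q_{\hat b})$ satisfy

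$$\prod_{i\in I}u_i^{\mathfrak a}\prod_{i\in I\setminus\{j\}}|\xi_i-\xi_j|\ge n^{-\Lambda}\quad\text{for all }j\in I,\tag{6.6}$$

$$\Phi\big((u_i+p(\xi_i))_{i\in I}\big)\le e^{\sqrt{\log n}}\,\Phi(u)\quad\text{if }p\in\mathcal P,\ \|p\|\le1/R\text{ and all }u_i+p(\xi_i)>0.\tag{6.7}$$

The first property says that the configuration is not too rare to occur in some cell. The second says that no nearby frontier explains the data much better than the true one.

*Verification of (6.6).* Let $0<\sigma<1$. Given the design, $\mathbb E[u_i^{-\sigma\mathfrak a}\mathbf 1(u_i\le3)]\le C\delta^{\mathfrak a}$. Given $\xi_j$, the sum of $|\xi_i-\xi_j|^{-\sigma}$ over the other design points of the cell has expectation at most $Cnh$.

Raise the left-hand side of (6.6) to the power $-\sigma$, and sum over all $j$ and all sets $I\ni j$ of at most $M$ indices in the cell with $u_i\le3$. The expectation of this sum is at most $C\sum_{r=1}^M(nh\delta^{\mathfrak a})^r\le C$. By Markov's inequality, (6.6) fails in some regular cell with probability at most $Cn^{\mathfrak s-\mathfrak l-\sigma\Lambda}$. This tends to zero for $\sigma$ close to one.

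*Verification of (6.7).* In a regular cell, let $E$ be the set of $q$ with $\|q\|\le1/2$ and $\min_{I_b}u_i(q)\ge n^{-2/\mathfrak a}$ for which (6.7) fails. Let $q\in E$, let $p$ be a violating polynomial, and put $u'=u(q+p)$. By (6.3), the density on the set $q+p+R^{-1}\mathcal K(u')$ is at least $ce^{\omega(q)}\prod_i(u_i')^{\mathfrak a-1}$. This set has mass at most one, so $e^{\omega(q)}\Phi(u')\le CR^{M+1}$. Consequently

$$\pi_b(q)=\frac{e^{\omega(q)}\Phi(u(q))}{\mathcal V(u(q))}\le CR^{M+1}e^{-\sqrt{\log n}}\sum_{A\subseteq I_b}\frac{\Delta_A}{\prod_{i\in A}u_i(q)} .$$

By the change of variables $T_A$ from the proof of Lemma 7.3, each summand has integral at most $C(\log n)^M$ over $E$. Hence $\int_E\pi_b\to0$ uniformly, and (6.2) applies.

Lemma 7.4 now shows that $P(\underline u_{\hat b}<\tau)\to0$ for $\tau=n^{-\Lambda/\underline\kappa-\zeta}$. By (6.4), the loss exceeds $\delta\tau n^{-\zeta}$ with probability tending to one. For small $\zeta$, this quantity is eventually larger than $r_nn^{-\mathfrak g}$. □

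## 7. Auxiliary lemmas

**Lemma 7.1.** *Grant Assumption 3.1(i). For every set $S$ of $k$ indices, all real numbers $\mu_j$ and all $D,t>0$,*

$$P\Big(\max_{i,j\in S}|\mu_i+\varepsilon_i-\mu_j-\varepsilon_j|\le D,\ \max_{j\in S}|\varepsilon_j|>t\Big)\le C(\mathfrak a,C_0)\,D^{k\mathfrak a}(D/t)^\lambda .$$

**Proof.** The intervals $E_m=[mD,(m+2)D)$, $m\in\mathbb Z$, cover the line twice, and every finite set of range at most $D$ lies in one of them. Put $a_j^t(m)=P(\mu_j+\varepsilon_j\in E_m,\ |\varepsilon_j|>t)$. By Jensen's inequality,

$$\sum_ma_j^t(m)^k\le2(2D)^{k-1}C_0^k\int_t^\infty y^{-1-k\lambda}\,dy .$$

As $k-1=k\mathfrak a+k\lambda$, this means $\|a_j^t\|_{\ell^k}\le CD^{\mathfrak a}(D/t)^\lambda$. Moreover,

$$\|a_j^0\|_{\ell^k}\le\|a_j^D\|_{\ell^k}+2P(|\varepsilon_j|\le D)\le CD^{\mathfrak a}.$$

The probability in question is at most $\sum_{j\in S}\sum_ma_j^t(m)\prod_{i\in S\setminus\{j\}}a_i^0(m)$, and Hölder's inequality gives the claim. □

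The next lemma is a variant of [7, Theorem 3.1] and [2, Theorem 2.2].

**Lemma 7.2.** *Grant Assumption 3.1 and let $1<\beta\le\beta^*+1$. Let $h=2^{-\nu}\in(h_n/2,h_n]$ and $\delta=r_n(\log n)^{2/\mathfrak a}$. With high probability, uniformly in $f\in\mathcal H(\beta,L)$, we have*

$$|f-\tilde f_\nu|\le\delta,\qquad|(f-\tilde f_\nu)'|\le\delta/h$$

*on every dyadic interval of length $h$. If $\beta\ge2$, then $(f-\tilde f_\nu)'$ is also $\delta/h^2$-Lipschitz there.*

**Proof.** Put $z=r_n(\log n)^{3/(2\mathfrak a)}$, and split each interval into $K$ equal parts, where $K=K(\beta^*)$. A part contains no odd-indexed point with $\varepsilon_j\ge-z$ with probability at most $\exp(-c\log^{3/2}n)$. We may therefore assume that every part contains one.

On a given interval let $T$ be a Taylor polynomial of $f$, so that $|f-T|\le Lh^\beta$ and $T+Lh^\beta$ is feasible. Let $P$ be any feasible polynomial whose integral is not larger, and put $Q=P-T+Lh^\beta+z$. The mean of $Q$ over the interval is at most $2Lh^\beta+z$, and $Q$ is nonnegative somewhere in each part. Markov's inequality for polynomials gives $Q\ge-2(\beta^*)^2\|Q\|_\infty/K$. By the equivalence of norms,

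$$c\|Q\|_\infty\le\frac1h\int|Q|\le2Lh^\beta+z+4(\beta^*)^2\|Q\|_\infty/K .$$

For large $K$ we obtain $\|P-T\|_\infty\le Cz=o(\delta)$. In particular, a minimiser exists and satisfies this bound. The bounds on the derivative follow from Markov's inequality for $P-T$ and Taylor's formula for $f-T$. □

In the last two lemmas we use the notation of (6.5), with $|I|\le M$. For $A\subseteq I$ let $P_A(x)=\prod_{l\in A}(x-\xi_l)$. The *system of $A$* consists of the $M+1$ polynomials

$$g_l=u_l\frac{P_{A\setminus\{l\}}}{P_{A\setminus\{l\}}(\xi_l)}\quad(l\in A),\qquad x^rP_A\quad(0\le r\le M-|A|).$$

**Lemma 7.3.** *The determinant of the system of $A$ has modulus $\prod_{i\in A}u_i/\Delta_A$. If this number is at most $\Theta\,\mathcal V(u)$, the system is contained in $2^M\Theta\,\mathcal K(u)$. Moreover, $\operatorname{vol}\mathcal K(u)\asymp\mathcal V(u)$, with constants depending only on $M$.*

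**Proof.** Let $T_A$ map $p\in\mathcal P$ to its values at the $\xi_i$, $i\in A$, and its coefficients of degrees $|A|,\dots,M$. This map is block triangular with a Vandermonde block, so $|\det T_A|=\Delta_A$. It sends the system of $A$ to a triangular matrix with diagonal entries $u_l$ and $1$, which proves the first claim. It also sends $\mathcal K(u)$ into a box of volume $2^{M+1}\prod_{i\in A}u_i$, which gives the upper bound on the volume.

For $l\in A$ and $i\notin A$, compare $A$ with the sets $A\setminus\{l\}$, $A\cup\{i\}$ and $(A\setminus\{l\})\cup\{i\}$ in the definition of $\mathcal V$. This gives

$$u_l\le\Theta|P_{A\setminus\{l\}}(\xi_l)|,\qquad|P_A(\xi_i)|\le\Theta u_i,\qquad|g_l(\xi_i)|\le\Theta u_i .$$

The second claim follows because $\|P_{A'}\|\le2^M$ for every $A'\subseteq I$. For a minimising $A$ we may take $\Theta=1$. Since $\mathcal K(u)$ is convex and symmetric, the lower bound on the volume follows. □

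The following deterministic lemma is the main step in the proof of Theorem 4.3.

**Lemma 7.4.** *Fix $\mathfrak a<1$, $M$ and $\Lambda$. Along any sequence $n\to\infty$ of configurations $(\xi_i,u_i)_{i\in I}$ with $1\le|I|\le M$ and $0<u_i\le3$ that satisfy (6.6) and (6.7), we have*

$$\min_iu_i\ge n^{-\Lambda/\underline\kappa-o(1)}.$$

**Proof.** *Step 1: exponents.* By passing to a subsequence, we may assume that $I$ is fixed and

$$u_i=n^{-v_i+o(1)},\qquad|\xi_i-\xi_l|=n^{-d_{il}+o(1)}.$$

All exponents are nonnegative, and they are finite by (6.6). The triangle inequality gives

$$d_{il}\ge\min\{d_{im},d_{ml}\}.\tag{7.1}$$

Let $V=\max_iv_i$, which we may assume to be positive. Put $B=\{i:v_i=V\}$ and $\theta=1-\mathfrak a$. By (6.6), it is enough to find a $j$ with

$$\Gamma_j:=\mathfrak a\sum_iv_i+\sum_{i\ne j}d_{ij}\ge\underline\kappa V.\tag{7.2}$$

We have $\mathcal V(u)=n^{-W+o(1)}$, where

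$$W=\max_{A\subseteq I}\Big(\sum_{i\in A}v_i-\sum_{\{i,l\}\subseteq A}d_{il}\Big)\ge V .$$

Call a maximising set a *basis*. For a basis $A$ and $l\in A$, put $e_l=v_l-\sum_{m\in A\setminus\{l\}}d_{lm}$. Removing, adding or exchanging one element shows that, for $i\notin A$,

$$e_l\ge0,\qquad v_i\le\sum_{m\in A}d_{im},\qquad v_i\le e_l+\sum_{m\in A\setminus\{l\}}d_{im}.\tag{7.3}$$

If $l$ maximises $d_{il}$ over $A$, then $d_{lm}\ge d_{im}$ for all other $m\in A$, by (7.1). The last inequality in (7.3) therefore yields

$$v_l\ge v_i\quad\text{whenever }i\notin A\text{ and }l\text{ maximises }d_{il}\text{ over }A.\tag{7.4}$$

In particular, every basis meets $B$.

*Step 2: three perturbations.* By (6.7), no admissible polynomial $p$ can increase the exponent $\theta\sum_iv_i-W$ of $\Phi$. Below, $\eta>0$ is fixed and sufficiently small.

The constant $p=1/R$ turns all $v_i$ and $W$ into zero. Hence

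$$W\le\theta\sum_iv_i.\tag{7.5}$$

The constant $p=n^{-V+\eta}$ lowers $v_i$ by $\eta$ for $i\in B$ and leaves the other exponents unchanged. It lowers $W$ by $\eta r$, where $r\ge1$ is the smallest value of $|A\cap B|$ among the bases. Hence

$$1\le r\le\theta|B|.\tag{7.6}$$

Finally, suppose that $v_j>\sum_{i\ne j}d_{ij}$. Take $p=\pm n^{-\eta}P_{I\setminus\{j\}}$, with the sign that makes $p(\xi_j)$ positive. This lowers only $v_j$, to $\eta+\sum_{i\ne j}d_{ij}$. Both before and after the change, every basis contains $j$, so $W$ falls by as much as $v_j$. This is impossible because $\theta<1$. Hence

$$\sum_{i\ne j}d_{ij}\ge v_j\quad\text{for all }j.\tag{7.7}$$

*Step 3: the case $\mathfrak a>5/6$.* For distinct $i,j\in B$, the set $\{i,j\}$ shows that $d_{ij}\ge(2V-W)_+$. By (7.6), $|B|-1\ge\mathfrak a/\theta$. Together with (7.5), this gives for $j\in B$

$$\Gamma_j\ge\frac{\mathfrak a}\theta W+\frac{\mathfrak a}\theta(2V-W)=\frac{2\mathfrak a}\theta V=\underline\kappa V .$$

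*Step 4: reduction for $\mathfrak a\le5/6$.* Write $K=\underline k=\lceil1/\theta\rceil$. Then $2\le K\le6$ and $(K-1)\theta<1$, so that

$$5\mathfrak a\ge(K-1)\mathfrak a>K-2.\tag{7.8}$$

By (7.6), $|B|\ge K$. By (7.7), $\Gamma_j\ge(\mathfrak a|B|+1)V$ for $j\in B$. This proves (7.2) if $K=2$ and, in view of (7.8), also if $|B|\ge2K-1$.

Assume therefore that $K\ge3$ and $|B|\le2K-2$. Then $r=1$ by (7.6). Choose a basis $A$ with $A\cap B=\{j\}$, and label its other elements $1,\dots,s$. Let $i\in B\setminus\{j\}$ minimise $d_{ij}$, and put

$$d_0=d_{ij},\qquad T=V-d_0 .$$

Fix $K$ elements of $B$, including $j$. They contribute at least $K\mathfrak aV+(K-1)d_0=\underline\kappa V-(K-1)T$ to $\Gamma_j$. Let $X\ge0$ be the contribution of all other indices. We may assume $T>0$, and by (7.8) it remains to prove

$$X\ge(1+5\mathfrak a)T.\tag{7.9}$$

By (7.4), $j$ is the only maximiser of $d_{il}$ over $A$. So for $1\le l\le s$ we have $d_{il}<d_0$, and (7.1) gives $d_{jl}=d_{il}=:d_l$. Order the labels such that $d_1\ge\dots\ge d_s$, and put $d_l=e_l=0$ for $l>s$. Define

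$$t=T-\sum_{l\ge2}d_l .$$

The second and third inequalities in (7.3), applied to $i$, give

$$s\ge1,\qquad t\le d_1,\qquad e_1\ge t,\qquad e_2\ge t+d_2-d_1.\tag{7.10}$$

Since $d_{lm}\ge\min\{d_l,d_m\}$, the indices $1,\dots,s$ contribute to $X$ at least

$$\sum_{l\ge1}\big(1+(2l-1)\mathfrak a\big)d_l+\mathfrak a(e_1+e_2).\tag{7.11}$$

If $t\le0$, this is at least $(2+4\mathfrak a)d_2+(1+5\mathfrak a)\sum_{l\ge3}d_l$, and (7.9) follows.

*Step 5: one more observation.* Let $t>0$. We claim that there is an index $o$, not in $A$ and not among the $K$ fixed elements of $B$, with

$$d_{oj}\ge t,\qquad v_o\ge2t+\min\{t,d_2\}.\tag{7.12}$$

If $|B|>K$, any further element of $B$ will do, because $d_0\ge t$ and $V=d_0+T\ge2t+d_2$.

Now let $|B|=K$. Suppose that the third inequality in (7.3), with $l=1$, is strict for every index outside $A\cup B$. The polynomial $g_1$ from the system of $A$ then has the following properties:

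- its norm is $n^{-e_1+o(1)}$, where $e_1>0$;
- it equals $u_1$ at $\xi_1$ and vanishes at the other points of $A$;
- its modulus is at most $n^{-V+o(1)}$ on $B$;
- $|g_1(\xi_m)|\le n^{-c}u_m$ for $m\notin A\cup B$.

Take

$$p=n^\eta\Big(g_1+2\max_{m\in B}\big(u_m+|g_1(\xi_m)|\big)\Big),\qquad u_m'=u_m+p(\xi_m).$$

For small $\eta$, this polynomial is admissible in (6.7). We have $u_m'=n^{\eta+o(1)}u_m$ for $m\in B\cup\{1\}$, and $u_m'=(1+o(1))u_m$ otherwise.

In the system of $A$, replace $g_1$ by $n^\eta g_1$ and $g_j$ by the constant $n^\eta u_j$. By Lemma 7.3 and the listed properties, the new system lies in $n^{o(1)}\mathcal K(u')$. Since $\sum_{l\in A}g_l/u_l=1$, its determinant is $n^{2\eta}$ times the old one. Hence $\mathcal V(u')\ge n^{2\eta-o(1)}\mathcal V(u)$, and (6.7) forces $2\le\theta(K+1)$. This contradicts $\theta(K+1)\le\theta(2K-2)<2$.

Consequently some $o\notin A\cup B$ satisfies

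$$v_o=e_1+\sum_{m\in A\setminus\{1\}}d_{om}.$$

The second inequality in (7.3) gives $d_{o1}\ge e_1\ge t$. By (7.1), it follows that $d_{oj}\ge t$ and, if $s\ge2$, that $d_{o2}\ge\min\{t,d_2\}$. This proves (7.12).

Finally, add the contribution $d_{oj}+\mathfrak av_o$ to (7.11) and use (7.10):

$$X\ge d_1+(1+4\mathfrak a)(t+d_2)+\mathfrak a\min\{t,d_2\}+(1+5\mathfrak a)\sum_{l\ge3}d_l .$$

As $d_1\ge\max\{t,d_2\}$, the right-hand side is at least $(1+5\mathfrak a)T$. This is (7.9). □
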